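# Minimizing Running Costs with Recuperation and Priced Recharging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running cost of a discrete system is commonly measured by its mean payoff, and a finite battery restricts the runs over which it can be minimized. Brázdil, Klaška, Kučera and Novotný solved the resulting synthesis problem in polynomial time, with the capacity in binary. They assume that no transition produces energy, that all energy has the same price, and that the specification is a Büchi condition. We show that their theorem holds without the first two assumptions, and for Streett conditions.

Our systems have one player and one battery, and surplus energy may be thrown away. Transitions consume or produce arbitrary integer amounts. Energy is bought and sold at location-dependent non-negative fees and unit prices, with no selling price above a buying price at the same location. We compute the exact value and an optimal controller in polynomial time, and decide whether finite memory suffices. Our bound on the number of arithmetic operations, integer division included, is independent of the numbers in the input. For the original model with $n$ states and capacity $\mathit{cap}$, we also compute the value with $O(n^4\log(n\cdot\mathit{cap}))$ operations.

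## 1 Introduction

A controller of a battery-powered device should keep the average cost per transition low, meet a specification, and never run out of energy. Brázdil, Klaška, Kučera and Novotný [3] formalized this task by *consumption systems*. These are finite graphs in which each transition consumes a non-negative amount of energy and certain reload states refill the battery. Their main theorem computes, in polynomial time, the least mean consumption of a run satisfying a Büchi condition, together with an optimal controller. It also decides whether finite memory suffices. The capacity is given in binary, so the battery levels cannot be enumerated.

An electric vehicle does not fit this model. It recovers energy downhill, pays different prices and fees at different stations, may prefer a partial charge, and may sell energy back. In this paper we allow all of these features.

**The main results** are the following.

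**(A)** The main theorem of [3] extends to *priced consumption systems*. These have integer consumptions of either sign, state-dependent capacities, offers to buy and sell energy, and a Streett condition. As in [3], there is one player and one battery. We assume that energy may be thrown away, that fees and prices are non-negative, and that no state has a selling price above one of its buying prices. In polynomial time we

- compute the value and, if it is finite, an optimal controller;
- decide whether an optimal finite-memory controller exists, and if so compute one that uses a single counter.

The number of arithmetic operations, including integer division, is bounded independently of the capacities, consumptions, fees and prices.

**(B)** In the model of [3], with $n$ states and $r\ge1$ reload states, the value is computable with $O((n^3+r^{3/2}n^{5/2})\log(n\cdot\mathit{cap}))$ operations. For comparison, the algorithm of [3] solves path problems for each of $\Theta(r^2n^5)$ types of segments.

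The proof in [3] rests on the fact that only one cycle needs to be repeated many times between two reloads. This fails once energy can be recovered. Take states $q_1,\dots,q_m$ and capacity $mB$, where $m!$ divides $B$. Give $q_i$ a self-loop of consumption $i$, and join $q_i$ to $q_{i+1}$ by a hill that first consumes and then returns $(m-i)B$ units. The longest journey on one charge spends exactly $B$ units on each of the $m$ loops.

We therefore describe the whole trade-off between the length of a journey and the final battery level. It splits into linearly many epochs, in each of which the battery bounds can be ignored, and so it is covered by polynomially many arithmetic progressions. From these we obtain a small graph that preserves optimal cycles.

**Previous and related work.** The closest work is [3]. From it we take counting and advancing controllers, the exchange of cycles of equal total length, and the final reduction to a minimum-ratio cycle. The need for infinite memory already arises in mean-payoff parity games [4].

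A battery that loses its surplus is known as a *weak upper bound*. For one player, polynomial algorithms are known for the existence of an infinite run [2] and for reachability [9], and $\omega$-regular conditions are treated in [6]. Qualitative objectives in consumption Markov decision processes are solved in [1]. These results concern feasibility and do not optimize a long-run cost. If energy may not be thrown away, even reachability is PSPACE-complete [8].

Cheapest finite trips with priced stations were studied by Khuller, Malekian and Mestre [10] and, with recuperation, by Dorfman, Kaplan, Tarjan, Thorup and Zwick [5]. Lemma 8 is their exchange argument, adapted to fees and sales, and the reversal of a system also appears in [5]. In those problems the length of a trip is irrelevant. For a mean payoff it is the denominator, and it can be exponential.

Lemma 10 is a known property of min-plus matrix powers (cf. [13]), and Lemma 4 adapts the Streett emptiness test of [7]. The main new ingredients are Lemmas 7, 9 and 11. For problem (A), we know of no earlier method except the exponential unfolding of battery levels.

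## 2 Preliminaries

All numbers are written in binary. Paths in graphs may repeat vertices. A computation is *efficient* if

- its number of arithmetic operations ($+$, $-$, $\times$, comparison, division with remainder) is polynomial in the number of states, transitions, offers and Streett pairs, and
- all numbers involved have polynomially many bits.

An efficient computation takes polynomial time.

**Definition.** A *priced consumption system* $\mathcal C$ consists of

- a finite directed multigraph $(S,E)$ of *states* and *transitions*, with *consumptions* $c:E\to\mathbb Z$;
- for every state $s$, a set of *levels* $I_s=\{0,\dots,\mathit{cap}(s)\}$;
- finitely many *offers*, each with a state, a direction (*buy* or *sell*), a *fee* $f\in\mathbb N_0$ and a *price* $p\in\mathbb N_0$;
- finitely many *Streett pairs* $(P_i,Q_i)$ of subsets of $S$.

In each state, every selling price is at most every buying price. Each state has a selling offer with $f=p=0$, called the *dump*.

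A *configuration* is a pair $(s,x)$ with $x\in I_s$. There are two kinds of *moves* between configurations.

- A *step* along a transition $e$ from $s$ to $t$ leads from $(s,x)$ to any configuration $(t,y)$ with $y\le x-c(e)$. It has length 1 and cost 0.
- A *trade* using an offer of $s$ leads from $(s,x)$ to $(s,y)$, where $y\ge x$ when buying and $y\le x$ when selling. Its *amount* is $y-x$, its length is 0, and its cost is $f+p(y-x)$.

A *walk* is a finite, possibly empty, sequence of consecutive moves. A *drive* is a walk without trades. A *loop* is a closed walk of positive length. We put
$$\mathit{MC}(\pi)=\mathit{cost}(\pi)/\mathit{len}(\pi),\qquad w_\lambda(\pi)=\mathit{cost}(\pi)-\lambda\cdot\mathit{len}(\pi).$$

A *run* is an infinite sequence of consecutive moves containing infinitely many steps. Its mean cost is the limit superior of $\mathit{MC}$ over its prefixes that end with a step.

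A non-empty set $U\subseteq S$ is *good* if, for all $i$, $U\cap P_i\ne\emptyset$ implies $U\cap Q_i\neq\emptyset$. A loop is good if its set of states is good. A run is *accepting* if the set of states it visits infinitely often is good. The *value* $\mathit{Val}(a)$ is the infimum of the mean costs of accepting runs from the configuration $a$, and $\infty$ if there are none.

**Interval systems.** In the proofs we also use *interval systems*. These have no Streett pairs, and $I_s=[\mathit{lo}_s,\mathit{hi}_s]$ is an arbitrary non-empty interval of integers. Let $\mu(\mathcal D)$ be the infimum of $\mathit{MC}$ over the loops of an interval system $\mathcal D$.

A closed walk of length zero buys as much as it sells, all in one state, so its cost is non-negative. Every walk decomposes into simple cycles and a simple path of the finite configuration graph. Hence, if $\mathcal D$ has a loop, then $\mu(\mathcal D)$ is attained, and there is a constant $C$ such that every walk $\pi$ satisfies
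$$\mathit{cost}(\pi)\ge\mu(\mathcal D)\cdot\mathit{len}(\pi)-C.\tag{1}$$

We use three constructions.

- $\mathcal D|U$ is the restriction of $\mathcal D$ to the states in $U$.
- $\mathcal D[t]$ consists of two copies of $\mathcal D$, where the transitions of the first copy that enter $t$ are redirected to the second copy of $t$. Walks from the first to the second copy of a configuration $a$ correspond to loops at $a$ that visit $t$. Also $\mu(\mathcal D[t])=\mu(\mathcal D)$.
- The *reversal* of $\mathcal D$ has reversed transitions, the same consumptions and offers, and level sets $-I_s$. A move from $(s,x)$ to $(t,y)$ corresponds to a move from $(t,-y)$ to $(s,-x)$ of the same cost and length.

**Controllers.** A controller is a deterministic machine that issues two kinds of instructions: "take $e$ and keep as much energy as fits", and "use this offer to bring the level to $y$". Any step can be realized by an instruction of the first kind followed by a dump. A finite-memory controller produces an ultimately periodic run, even if it may read the configuration. A *counting controller* has a finite control and one counter, which it can set to a constant, decrement, and test for zero. In particular, it has finite memory.

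A *flat path* is a path of $(S,E)$ written as $\beta_1^{k_1}\cdots\beta_m^{k_m}$, with the $\beta_i$ listed explicitly and the $k_i$ in binary. A *flat walk* is a walk written as a list of trades and drives, each drive being given by its end configurations and a flat path.

Following such a path while keeping as much energy as fits gives levels at least as high as those of the drive. A final dump then restores its end configuration. So a counting controller of linear size can execute a flat walk, with the same states, cost and length.

An *advancing controller* is given by flat walks $\alpha,\beta,\gamma$ and executes
$$\alpha\,\beta\,\gamma\,\beta^2\,\gamma\,\beta^4\,\gamma\cdots.$$
In [3], $\alpha$ and $\gamma$ have polynomial length. This is impossible here, since a self-loop of consumption $-1$ may have to be repeated until the battery is full.

**The original model.** A consumption system of [3] has $c\ge0$, no parallel transitions, a single capacity $\mathit{cap}\geq 1$, reload states $R$ and accepting states $F$. The battery starts full, and at most $\mathit{cap}$ units may be consumed before the next arrival in $R$. The aim is to visit $F$ infinitely often with the least mean consumption.

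To embed this model, give each reload state a buying offer with $f=0$ and $p=1$, and take the single pair $(S,F)$. The path underlying a run respects the capacity, and each prefix buys at least its consumption minus $\mathit{cap}$. Conversely, a path that respects the capacity becomes a run by filling up at every reload, and this buys no more than it consumes. So the values agree, and so does the existence of optimal ultimately periodic runs.

Mean consumption can also be kept as the objective when $c$ takes both signs. Split each transition $e$ into two, of consumptions $c(e)$ and $0$. Give the new state capacity $\mathit{cap}+|c(e)|$ and a selling offer with $f=0$ and $p=1$. The cost of a walk is then its consumption, plus the energy thrown away, plus a bounded term. Any surplus can be sold, so the value is half the least mean consumption.

## 3 The Results

**Theorem 1.** *Let $\mathcal C$ be a priced consumption system and $a_0$ a configuration. Then $\mathit{Val}(a_0)$ is efficiently computable. If it is finite, then:*

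1. *an optimal advancing controller for $a_0$ exists and is efficiently computable;*
2. *it is efficiently decidable whether an optimal finite-memory controller for $a_0$ exists, and if so, an optimal counting controller is efficiently computable.*

**Theorem 2.** *For a consumption system in the sense of [3], with $n\ge2$ states and $r\ge1$ reload states, the value of a given state is computable with $O((n^3+r^{3/2}n^{5/2})\log(n\cdot\mathit{cap}))$ arithmetic operations.*

Two proofs of a standard nature are deferred to the Technical Appendix.

### 3.1 A Proof of Theorem 1

The proof has three steps.

1. We compute at most $|S|$ interval systems that account for the tails of all accepting runs.
2. We show that the value is the least mean cost of a loop in these systems, and obtain an advancing controller.
3. We search for a loop that is both optimal and good.

All three use the following lemma, which is proved in Section 3.2.

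**Lemma 3.** *For an interval system $\mathcal D$, configurations $a,b$ and a state $t$, each of the following can be efficiently computed or found not to exist:*

- *(a) a flat walk from $a$ to $b$, the highest level of $t$ reachable from $a$, and the lowest level of $t$ from which $a$ is reachable;*
- *(b) for a given rational $\lambda\le\mu(\mathcal D)$, a flat walk from $a$ to $b$ that minimizes $w_\lambda$ among all walks from $a$ to $b$;*
- *(c) a flat loop of mean cost $\mu(\mathcal D)$.*

The Streett condition is handled by the next lemma, proved in the appendix.

**Lemma 4.** *Let $\mathcal L$ be a set of loops at one configuration, closed under concatenation. Suppose that, given $U\subseteq S$ and $t\in U$, we can efficiently decide whether some loop of $\mathcal L$ stays in $U$ and visits $t$, and if so compute a flat one. Then we can efficiently decide whether $\mathcal L$ contains a good loop. If it does, we can efficiently compute a flat good loop of $\mathcal L$ that visits all states visited by good loops of $\mathcal L$.*

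We begin with step 1. A configuration $a=(s,0)$ is *admissible* if it is reachable from $a_0$ and there is a good loop at $a$. Apply Lemma 4 to the set of all loops at $a$, using Lemma 3(a) in $(\mathcal C|U)[t]$ as the subroutine. Together with a reachability test, this decides admissibility. For admissible $a$ it also yields a flat good loop $\gamma_a$, whose state set $U_a$ contains the states of every good loop at $a$.

Let $\mathcal C_a$ consist of the configurations that are mutually reachable with $a$ in $\mathcal C|U_a$. Because of dumps, the levels of a state $t$ reachable from $a$ form an initial part of $I_t$, and those from which $a$ is reachable form a final part. For $t\in U_a$ these parts intersect, as $\gamma_a$ shows. So $\mathcal C_a$ is an interval system, computable by Lemma 3(a). Its configuration graph is strongly connected and contains every good loop at $a$.

The next lemma is step 2.

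**Lemma 5.** *$\mathit{Val}(a_0)=\min\{\mu(\mathcal C_a): a\text{ admissible}\}$, where $\min\emptyset=\infty$. If the value is finite, an optimal advancing controller is efficiently computable.*

*Proof.* Take a good loop reachable from $a_0$, and subtract its lowest level from all of its levels. The result is a loop with the same states, cost and length. It contains a configuration $a$ of level 0, which is reachable from the original loop by a dump. Hence:

$(*)$ Every good loop reachable from $a_0$ becomes, after a downward shift and a rotation, a loop of $\mathcal C_a$ at $a$, for some admissible $a$.

Now consider an accepting run. Some tail of it uses only moves that occur infinitely often, and some stretch of this tail is a good loop containing all of these moves. By $(*)$, a shift of the tail lies in some $\mathcal C_a$. By (1), the mean cost of the run is at least $\mu(\mathcal C_a)$.

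Conversely, let $a$ attain the minimum. By Lemma 3(c), compute a flat loop $\beta$ of $\mathcal C_a$ with mean cost $\mu(\mathcal C_a)$, and let $b$ be its starting configuration. Let $\alpha$ lead from $a_0$ to $b$. Let $\gamma$ lead from $b$ to $a$, follow $\gamma_a$, and return to $b$, all within $\mathcal C_a$. Both are obtained in flat form from Lemma 3(a).

The run $\alpha\beta\gamma\beta^2\gamma\beta^4\cdots$ visits exactly the states of $U_a$ infinitely often, so it is accepting. A prefix of length $k$ contains $O(\log k)$ copies of $\gamma$, and therefore costs $k\,\mu(\mathcal C_a)+O(\log k)$. ∎

Step 3 completes the proof of Theorem 1.

**Lemma 6.** *If $\lambda=\mathit{Val}(a_0)$ is finite, then item 2 of Theorem 1 holds.*

*Proof.* For admissible $a$, let $\mathcal L_a$ be the set of loops of $\mathcal C_a$ at $a$ with $w_\lambda=0$. It is closed under concatenation.

An optimal finite-memory controller eventually repeats a good loop of mean cost $\lambda$. By $(*)$, some $\mathcal L_a$ then contains a good loop. Conversely, let $\delta\in\mathcal L_a$ be a flat good loop, and let $\alpha$ be a flat walk from $a_0$ to $a$. Then $\alpha\delta^\omega$ is optimal, and a counting controller executes it.

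It remains to apply Lemma 4 to each $\mathcal L_a$. By Lemma 5, $\lambda\le\mu(\mathcal C_a)$, so all loops of $\mathcal C_a$ have $w_\lambda\ge0$. The required subroutine minimizes $w_\lambda$ between the two copies of $a$ in $(\mathcal C_a|U)[t]$, by Lemma 3(b), and tests whether the minimum is 0. If $a$ or $t$ is missing from $\mathcal C_a|U$, it answers no. ∎

### 3.2 A Proof of Lemma 3

Fix an interval system $\mathcal D$ with $n$ states. Among walks of equal cost, $w_\lambda$ favours long ones if $\lambda>0$ and short ones if $\lambda<0$. We treat the two cases together by means of a sign $\sigma$. The sign $-1$ is always *permitted*. The sign $+1$ is permitted if no drive is a loop, which holds whenever $\mu(\mathcal D)>0$.

A *progression* is a set $\{(\ell+kd,\;x+kg):0\le k\le K\}\subseteq\mathbb Z^2$ with $1\le d\le n$. It is stored as five integers. The following lemma is the core of the construction and is proved in Section 3.3.

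**Lemma 7.** *Let $\sigma$ be permitted, $a$ a configuration and $t$ a state. One can efficiently compute a union $\Phi_\sigma(a,t)$ of polynomially many progressions with these properties:*

- *(F1) If there is a drive of length $L$ from $a$ to $(t,x)$, then $\Phi_\sigma(a,t)$ contains a point $(L',x')$ with $\sigma L'\ge\sigma L$ and $x'\ge x$.*
- *(F2) For each $(L,x)\in\Phi_\sigma(a,t)$ we have $x\in I_t$, and one can efficiently compute a flat walk of cost 0 from $a$ to $(t,x)$ whose length $L'$ satisfies $\sigma L'\ge\sigma L$.*

Applying the lemma to the reversal gives a set $\Phi_\sigma^{\leftarrow}(t,b)$ for drives from $(t,x)$ to a configuration $b$. It has the same properties, with $x'\le x$ in (F1).

The *anchors* are the configurations $(s,\mathit{lo}_s)$ and $(s,\mathit{hi}_s)$, together with the configurations $a,b$ given in Lemma 3. A *piece* is a walk between two anchors that contains at most one trade.

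**Lemma 8.** *For every walk between anchors, there is a concatenation of pieces with the same ends, the same length, and no larger cost.*

*Proof.* A *gap* is the drive, possibly empty, between two consecutive trades. Among the walks with the given ends and length and no larger cost, choose one with the fewest trades. Subject to this, let it have the fewest gaps that contain no anchor. No trade has amount 0, because such a trade could be deleted.

Suppose that some gap contains no anchor. Then all of its levels can be raised by one, or all lowered by one. The amounts of the two adjacent trades change by opposite units and stay legal. The cost changes by $\pm(p-p')$, where $p,p'$ are the two prices. Choose a direction that does not increase the cost, and keep shifting until an amount becomes 0 or the gap contains an anchor. Other gaps are unaffected, so either outcome contradicts the choice of the walk.

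Thus every gap contains an anchor, and we cut the walk there. ∎

**Lemma 9.** *For permitted $\sigma$, one can efficiently compute a multigraph $H_\sigma$ on the anchors whose edges are flat walks between their endpoints, with the following property. For every $\lambda$ with $\sigma\lambda\ge0$ and every walk $\pi$ between anchors, $H_\sigma$ has a path $\pi'$ with the same ends and $w_\lambda(\pi')\le w_\lambda(\pi)$.*

*Proof.* By Lemma 8, we may assume that $\pi$ is a piece. By adding a dump of amount 0 if necessary, we may assume that it has exactly one trade. So $\pi$ drives from an anchor $a'$ to $(q,x)$, uses an offer $o$ to reach $(q,y)$, and drives to an anchor $b'$. With $f,p$ the fee and price of $o$, define
$$\varphi_o(z)=\begin{cases}f+p\max(z,0)&\text{if $o$ is a buying offer},\\ f+pz&\text{if $o$ is a selling offer and } z\le0,\\ \infty&\text{otherwise.}\end{cases}$$
This function is non-decreasing, and $\mathit{cost}(\pi)=\varphi_o(y-x)$.

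For points $(L_1,x')\in\Phi_\sigma(a',q)$ and $(L_2,y')\in\Phi^{\leftarrow}_\sigma(q,b')$, put
$$\Psi=\varphi_o(y'-x')-\lambda(L_1+L_2).$$
By (F1) and $\sigma\lambda\ge0$, some pair of points has $\Psi\le w_\lambda(\pi)$.

Conversely, a pair with finite $\Psi$ yields a flat walk from $a'$ to $b'$ with $w_\lambda\le\Psi$. We join the two walks of (F2) by a trade using $o$, or by a dump if $o$ is a buying offer and $y'<x'$. This walk does not depend on $\lambda$. It therefore suffices to select polynomially many pairs that include a minimizer of $\Psi$ for every $\lambda$.

Fix one progression from each of the two sets. Let their indices be $k_i\in[0,K_i]$ and their length increments $d_i$, for $i=1,2$. Both $z=y'-x'$ and $L_1+L_2$ are affine in $(k_1,k_2)$.

Adding $\pm(d_2,-d_1)$ to $(k_1,k_2)$ preserves $L_1+L_2$. One of the two signs does not increase $z$, and hence does not increase $\Psi$. Repeat this addition as long as both indices stay in range. At the end, one index is at distance less than $n$ from an end of its range. So a minimizer lies on one of at most $4n$ lines, on each of which one index is fixed.

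Each line splits into an interval where $z\le0$ and an interval where $z>0$. On either interval, $\Psi$ is affine or identically $\infty$, so it is minimized at an endpoint. This gives at most $16n$ pairs. They are independent of $\lambda$ and are found with one division per line.

The edges of $H_\sigma$ are the walks of the selected pairs with finite $\Psi$, taken over all $a'$, $b'$, $o$ and all pairs of progressions. ∎

*Proof of Lemma 3.* (a) By Lemma 9 with $\lambda=0$, reachability between anchors is reachability in $H_{-1}$. A simple path in $H_{-1}$ gives a flat walk.

When maximizing the final level, we may omit all sales, fill the battery at every purchase, and keep as much energy as fits. The final drive then starts at $a$ or at a full battery, so it starts at an anchor reachable from $a$. By Lemma 7, the highest level of $t$ is the largest second coordinate in the sets $\Phi_{-1}(a',t)$, over the anchors $a'$ reachable from $a$. The lowest level from which $a$ is reachable is obtained from the reversal.

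(b) Take $\sigma=-1$ if $\lambda\le0$. Otherwise take $\sigma=+1$, which is permitted because $\mu(\mathcal D)\ge\lambda>0$. No closed walk has negative $w_\lambda$. So the Bellman–Ford algorithm finds a simple path of least $w_\lambda$ in $H_\sigma$. By Lemma 9, it is optimal among all walks.

(c) Write $\mu=\mu(\mathcal D)$. Let $\nu_\sigma\ge\mu$ be the least mean cost of a closed path of positive length in $H_\sigma$, or $\infty$ if there is none.

To compute $\nu_\sigma$ we use a theorem of Megiddo [12]: in a graph with integer costs and positive integer lengths, a simple cycle of minimum cost-to-length ratio can be found with a number of arithmetic operations polynomial in the numbers of vertices and edges, on numbers of polynomial size.

We first eliminate the edges of length zero, which form no cycle of negative cost. For each anchor $a'$ and each edge $e$ of positive length, form a new edge from a cheapest zero-length path from $a'$ to the start of $e$, if there is one, followed by $e$. Megiddo's algorithm on the new edges gives $\nu_\sigma$ and a flat loop attaining it.

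Now let $\lambda>\mu$ and $\sigma\lambda\ge0$. Shift an optimal loop down until it contains an anchor. It has $w_\lambda<0$, so Lemma 9 gives a closed path of $H_\sigma$ with $w_\lambda<0$. This path must have positive length, and therefore $\nu_\sigma<\lambda$. Letting $\lambda$ decrease to $\mu$, we obtain
$$\mu<0\ \Rightarrow\ \nu_{-1}=\mu,\qquad\qquad \mu>0\ \Rightarrow\ \nu_{+1}=\mu.$$
The second implication is trivial when $\mu=\infty$.

The algorithm first computes $\nu_{-1}$, and stops if it is negative. Otherwise $\mu\ge0$, so (b) applies to each $\mathcal D[t]$ with $\lambda=0$. It gives a cheapest loop at each anchor through each state $t$. We have $\mu=0$ exactly when one of these loops has cost 0, and then we return that loop. In the remaining case $\mu>0$, and we compute $\nu_{+1}$. ∎

### 3.3 A Proof of Lemma 7

Without battery bounds, best paths of a given length have a simple form. The proof is in the appendix.

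**Lemma 10.** *Let $s,t$ be vertices of a multigraph with at most $n$ vertices and integer consumptions. One can efficiently compute polynomially many* patterns*. Each is either a single path from $s$ to $t$, or a family $\{\alpha\beta^i\gamma:i\ge0\}$ of such paths in which $\beta$ is closed and has between $1$ and $n$ edges. Whenever there is a path from $s$ to $t$ with $j$ edges, some pattern contains such a path of least consumption.*

We prove Lemma 7 for both signs together. The case $\sigma=+1$ uses the result for $\sigma=-1$.

**A monotone sequence.** Let $X_k(t)$ be the highest level at which $t$ is reached by a drive from $a$ whose length is at most $k$ (if $\sigma=-1$) or at least $k$ (if $\sigma=+1$). Put $X_k(t)=-\infty$ if there is no such drive. The sequence $(X_k)$ is non-decreasing in the first case and non-increasing in the second.

If $\sigma=-1$, add to each state an *idle* self-loop of consumption 0, and treat it as a transition. Define
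$$(GX)(t)=\max_{e:\,s\to t}\big(X(s)-c(e)\big),\qquad \mathrm{clip}_t(v)=\begin{cases}-\infty&\text{if }v<\mathit{lo}_t,\\ \min(v,\mathit{hi}_t)&\text{otherwise.}\end{cases}$$
Considering the last step of a drive, we get for both signs
$$X_{k+1}(t)=\mathrm{clip}_t\big((GX_k)(t)\big).\tag{2}$$

For $\sigma=-1$, the vector $X_0$ is given by $a$. For $\sigma=+1$, it is the limit of the sequence for $\sigma=-1$. By monotonicity and (2), either sequence is constant from index $\sum_t|I_t|$ on. So all indices below have polynomially many bits.

**Epochs.** The *status* of $t$ at index $k$ is *absent* if $X_k(t)=-\infty$, *full* if $X_k(t)=\mathit{hi}_t$, and *open* otherwise. An *epoch* is a maximal interval of indices on which no status changes. By monotonicity, each state changes its status at most twice. Hence there are at most $2n+1$ epochs.

Consider an epoch with first index $k_0$, and suppose that $X_{k_0}$ is known. Build a graph $D$ on the states that are not absent. It has all transitions from these states to open states, and one *artificial* self-loop of consumption 0 at each full state. For $j\ge0$, let
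$$Y_j(t)=\max\{X_{k_0}(s)-c(\eta):\ \eta\text{ is a path of $D$ with $j$ edges from some $s$ to $t$}\},$$
where $\max\emptyset=-\infty$. Then
$$Y_j=X_{k_0+j}\quad\text{whenever $k_0+j$ belongs to the epoch.}\tag{3}$$
For absent states this is clear. For a full state it holds because only the artificial loop enters it in $D$. For an open state, the clipping in (2) has no effect, and (3) follows by induction on $j$.

Apply Lemma 10 to all pairs of vertices of $D$. For each $t$, we obtain polynomially many single points and infinite arithmetic progressions of pairs $(j,y)$, which we call the *lines* of $t$. All of their points satisfy $y\le Y_j(t)$, and they include $(j,Y_j(t))$ whenever $Y_j(t)$ is finite.

With one division per line, we can evaluate $Y_j(t)$ for a given $j$ and find a flat path attaining it. In the same way we can find the minimum and the supremum of $\{j:Y_j(t)\ge\theta\}$ for a given $\theta$. By going through the transitions that enter $t$, we can do the same for
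$$J(t,\theta)=\{j\ge0:(GY_j)(t)\ge\theta\}.$$

**The end of an epoch.** By (2) and (3), the last index of the epoch is $k_0+j^*$, where $j^*$ is the least $j$ such that clipping $GY_j$ gives some state a new status. That clipped vector starts the next epoch.

Let $\sigma=-1$, so that levels only rise. Put $\theta_t=\mathit{lo}_t$ for absent $t$ and $\theta_t=\mathit{hi}_t$ for open $t$. Then $j^*$ is the least element of the union of the sets $J(t,\theta_t)$.

If this union is empty, the epoch is infinite. By (3), the $Y_j$ are then bounded above, so $D$ has no cycle of negative consumption. Every vertex of $D$ has a self-loop of consumption 0, so $Y_j=Y_n$ for all $j\ge n$. We cut this last epoch off at index $k_0+n$. The vector $Y_n$ is the limit of the sequence.

Let $\sigma=+1$, so that levels only fall. We test directly whether $j^*=0$. If not, then $Y_1\le Y_0$ by (3). Since $Y_{j+1}$ is obtained from $Y_j$ by a fixed monotone map, the whole sequence $(Y_j)$ is non-increasing. So each $J(t,\theta)$ is an initial segment of $\mathbb N_0$.

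Put $\theta_t=\mathit{hi}_t$ for full $t$ and $\theta_t=\mathit{lo}_t$ for open $t$. Then $j^*=1+\min_t\sup J(t,\theta_t)$, with $t$ ranging over the full and open states. No drive repeats a configuration, so drives have bounded length. Thus all states are absent in the last epoch, and we discard it.

**The set $\Phi_\sigma(a,t)$.** For each epoch, take the lines of $t$ and add $k_0$ to their first coordinates. Keep the points whose first coordinate lies in the epoch and whose second coordinate is at least $\mathit{lo}_t$. What remains of a line is a progression or is empty. Let $\Phi_\sigma(a,t)$ be the union of these progressions.

By (3), this set contains $(k,X_k(t))$ for every retained index $k$ with $X_k(t)$ finite. This gives (F1); for $\sigma=-1$, a drive longer than the last retained index is covered by that index. Moreover, every point $(k,x)$ of the set satisfies $\mathit{lo}_t\le x\le X_k(t)$.

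**The walks.** Since we may end with a dump, (F2) only requires a flat drive from $a$ to $(t,X_k(t))$ whose length $L'$ satisfies $\sigma L'\ge\sigma k$. We build it backwards from the pair $(k,t)$, by applying two rules until the index is 0. Let $k_0$ be the first index of the epoch containing $k$.

*Rule 1* applies if $k=k_0$, or if $\sigma=+1$ and $t$ is full at $k$. Prepend a transition $s\to t$ that attains $(GX_{k-1})(t)$. By (2), it gives a step from $(s,X_{k-1}(s))$ to $(t,X_k(t))$. Continue from $(k-1,s)$.

*Rule 2* applies otherwise. Take a flat path of $D$ that attains $Y_{k-k_0}(t)$, and let $u$ be its first vertex. Every prefix of it is optimal for its own length and last vertex. So if the first $j$ edges lead to $v$, the level there is $Y_j(v)=X_{k_0+j}(v)$, which lies in $I_v$. Artificial loops can occur only at the start of the path. Delete them, let $m$ be their number, and prepend the rest. Continue from $(k_0,u)$ if $\sigma=-1$, and from $(k_0+m,u)$ if $\sigma=+1$. Note that $X_{k_0}(u)=X_{k_0+m}(u)$.

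For $\sigma=-1$, at most two rules are applied in each epoch. After deleting the idle loops, we have a flat drive from $a$ of length at most $k$.

For $\sigma=+1$, Rule 2 ends at the first index of an epoch or at a full state. So it is followed by Rule 1, unless the construction stops. Rule 1 is applied at most once at the first index of each epoch. It is also applied at most once to each state while that state is full, since otherwise part of the drive would be a loop. Hence $O(n)$ rules are applied in total. They give a flat drive of length exactly $k$ from some configuration $(s,X_0(s))$. We prepend a flat drive from $a$ to this configuration, supplied by the case $\sigma=-1$.

This proves Lemma 7, and with it Lemma 3 and Theorem 1. ∎

### 3.4 A Proof of Theorem 2

Here we work with paths of the original model and put $w_\lambda(\eta)=c(\eta)-\lambda\,\mathit{len}(\eta)$. Delete all transitions of consumption above $\mathit{cap}$, and let $N=n(\mathit{cap}+2)$.

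Let $d(s,t)$ be the least consumption of a non-empty path from $s$ to $t$ with no reload state in its interior. A *segment* is such a path that joins two reload states and consumes at most $\mathit{cap}$. Let $\Gamma$ be the graph on $R$ with an edge $(u,v)$ whenever $d(u,v)\le\mathit{cap}$. In $O(n^3)$ operations we compute $d$, $\Gamma$, and the states reachable from the initial state within the capacity.

An accepting run that visits $R$ only finitely often exists exactly when some reachable $q\in F\setminus R$ has $d(q,q)=0$. The value is then 0. Assume that this is not the case.

Every accepting run then ends with an infinite sequence of segments between states of one reachable strongly connected component $K$ of $\Gamma$, and some such segment visits $F$. Call a reachable component with such a segment *useful*. Useful components are easy to recognize, because a state $q\notin R$ lies on a segment between states of $K$ exactly when
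$$\min_{u\in K}d(u,q)+\min_{v\in K}d(q,v)\le\mathit{cap}.$$

Suppose that $K$ is useful and such a state $q$ has $d(q,q)=0$. Then the value is 0: we repeat a cycle of segments through $q$ and $F$, and insert more and more copies of the zero cycle.

Otherwise, every $n$ consecutive interior transitions of a segment of a useful component consume at least 1. So these segments have length at most $N$. By the interleaving argument of Lemma 5, the value is the least mean consumption of a cycle of segments in a useful component.

Let $(u,v)$ be an edge of $\Gamma$ inside a useful component, and let $L_{uv}$ be the greatest length of a segment from $u$ to $v$.

**Lemma 11.** *For every $\lambda$, some segment from $u$ to $v$ that minimizes $w_\lambda$ has length at most $n$ or greater than $L_{uv}-n$.*

*Proof.* Let $\eta$ be a shortest minimizer, and suppose that its length $L$ exceeds $n$. The interior of $\eta$ contains a cycle $\delta$ of length less than $n$. Deleting $\delta$ gives a shorter segment, so $c(\delta)<\lambda\,\mathit{len}(\delta)$. In particular, $\lambda>0$.

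Repeating $\delta$ would decrease $w_\lambda$, so it must violate the capacity. Hence
$$\mathit{cap}<c(\eta)+c(\delta)<c(\eta)+\lambda n.$$
Comparing $\eta$ with a longest segment gives
$$c(\eta)-\lambda L\le\mathit{cap}-\lambda L_{uv}<c(\eta)+\lambda n-\lambda L_{uv}.$$
Thus $L>L_{uv}-n$. ∎

Apply the lemma with $\lambda$ equal to the value. It shows that, for each pair $(u,v)$, we need only the least consumption of a segment of each of these at most $2n$ lengths.

**Computing the segments.** Split each reload state into a source copy, which keeps its outgoing transitions, and a sink copy, which keeps its incoming ones. Let $M$ be the min-plus matrix of the resulting graph, and $M^*$ its distance matrix. Below, $u$ denotes a source copy and $v$ a sink copy. We need the entries $M^L[u,v]$ for the lengths $L$ of Lemma 11, and we keep those that are at most $\mathit{cap}$.

First compute the powers $M^{2^i}$ with $2^i\le N$, in $O(n^3\log N)$ operations. The entry $(M^LM^*)[u,v]$ is the least consumption over lengths at least $L$, so it is non-decreasing in $L$. The number $L_{uv}$ is the largest $L$ for which this entry is at most $\mathit{cap}$. We find it bit by bit with $O(\log N)$ vector–matrix products. Another $O(\log N)$ products give row $u$ of $M^{L_0}$, where $L_0=\max(0,L_{uv}-n)$. Over all pairs, this takes $O(r^2n^2\log N)$ operations.

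Next let $h=\lceil\sqrt{rn}\,\rceil$, and compute $M^h$. Then compute

- for each $v$, column $v$ of $M^0,\dots,M^{h-1}$, in $O(rhn^2)$ operations in total;
- for each pair $(u,v)$, row $u$ of $M^{jh}$ and of $M^{L_0+jh}$ for $0\le j\le n/h$, in $O(r^2n^3/h)$ operations in total.

Both bounds are $O(r^{3/2}n^{5/2})$. Each of the $O(r^2n)$ required entries is the product of one of these rows and one of these columns. These products take $O(r^2n^2)$ operations in total.

**Computing the ratio.** We now have a multigraph with at most $r$ vertices and $O(r^2n)$ edges. The ratios of its simple cycles lie in $[0,\mathit{cap}]$, and distinct ratios differ by at least $(rN)^{-2}$. Following Lawler [11], we bisect on $\lambda$ and test for a cycle with $w_\lambda<0$. Each test keeps the lightest edge for every pair and runs the Bellman–Ford algorithm, in $O(r^2n)$ operations. After $O(\log N)$ tests the interval is shorter than $(rN)^{-2}$, and any simple cycle that is negative at its upper end is optimal.

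Since $r^2n^2\le r^{3/2}n^{5/2}$, Theorem 2 follows. ∎

## 4 Future work

Recuperation, tariffs and Streett conditions do not take the synthesis problem of [3] out of polynomial time. We have not optimized the exponent in Theorem 1, and it would be interesting to bring it closer to that of Theorem 2.

All costs in our model arise from trades. Tolls on transitions, written in binary, make even the problem for finite trips NP-hard [5]. We do not know whether Theorem 1 survives tolls written in unary. The sequence $(X_k)$ would then have two indices, and the division into epochs no longer applies.

## Technical Appendix

### A Proof of Lemma 4

Start with $U=S$ and repeat the following round. Use the subroutine to compute the set $V\subseteq U$ of states visited by loops of $\mathcal L$ that stay in $U$. Then replace $U$ by
$$V\setminus\bigcup\{P_i:Q_i\cap V=\emptyset\}.$$

A good loop of $\mathcal L$ that stays in $U$ also stays in $V$, so it avoids every removed $P_i$. Hence all good loops of $\mathcal L$ stay in $U$ throughout.

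Within $|S|+1$ rounds, some round leaves $U$ unchanged, and then $U=V$. If $U$ is empty, there is no good loop. Otherwise $U$ is good. The concatenation of the loops found for all $t\in U$ belongs to $\mathcal L$ and has state set exactly $U$. ∎

### A Proof of Lemma 10

Take a path from $s$ to $t$ with $j$ edges and least consumption. If it has at least $n^2$ edges, divide the first $n^2$ of them into $n$ blocks of $n$ edges. At most $n-1$ edges enter a previously unvisited vertex, so some block has no such edge. This block contains a simple cycle, and removing that cycle preserves the set of visited vertices. Repeat until a *base path* with fewer than $n^2$ edges remains. Each removed cycle can be reinserted into the base path.

Suppose that some cycle was removed. Let $\beta$ be a removed cycle of least mean consumption, and let $d$ be its length. Among any $d$ of the other removed cycles, some non-empty subfamily has total length divisible by $d$, by the pigeonhole principle on partial sums. Replacing this subfamily by copies of $\beta$ preserves the total length and does not increase the consumption. Repeat until fewer than $d$ other cycles remain, and reinsert those into the base path.

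We obtain an optimal path $\alpha\beta^i\gamma$ with $j$ edges, where $\alpha\gamma$ has fewer than $2n^2$ edges. It stays optimal when each of $\alpha,\beta,\gamma$ is replaced by a path of least consumption with the same ends and length.

So it suffices to take one single-path pattern for each length below $n^2$, and one family for each choice of the first vertex of $\beta$ and the three lengths. All the paths involved are computed by dynamic programming over their lengths. ∎
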